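# On Convergence of DANE with Line Search: A Short Proof and an Explicit Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** DANE-LS is a distributed approximate Newton method that combines inexact local solves with backtracking. The main theorem of Yuan and Li (2019) states that it reaches precision $\epsilon$ in $t_0+\mathcal O((1+\gamma/\mu)\log(1/\epsilon))$ rounds, where $\mu$ is the strong convexity parameter and $\gamma$ bounds the difference between the local and global Hessians. Their proof joins an asymptotic analysis to a matrix analysis near the minimizer, and leaves $t_0$ unspecified. We replace both parts by three inequalities and a count. A full step contracts the objective gap by a fixed factor, while a damped step lowers it by a fixed amount. The proof covers both line search options, uses fewer hypotheses, and gives $t_0$ explicitly. We also recover the other two theorems on DANE-LS, including the quadratic bound with its exact constants.

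## 1. Introduction

Consider the distributed empirical risk minimization problem

$$\min_{w\in\mathbb R^p}F(w)=\frac1m\sum_{j=1}^mF_j(w),$$

where machine $j$ holds the data that define $F_j$. Each evaluation of $\nabla F$ costs a round of communication. The DANE method of Shamir et al. (2014) saves rounds by using local curvature in place of global curvature. This is effective when the Hessians are similar:

$$\sup_w\|\nabla^2F_1(w)-\nabla^2F(w)\|\le\gamma. \tag{1}$$

Yuan and Li (2019) introduced the variant DANE-LS, in which one machine solves its subproblem inexactly and then performs a line search. This paper simplifies its convergence analysis.

### 1.1 Review of the DANE-LS analysis

Yuan and Li prove three theorems on DANE-LS: a rate for quadratic objectives, global asymptotic convergence, and a non-asymptotic rate for strongly convex objectives. Our target is the last, which they call the main theorem (§2.3 and Appendix B.3 of the arXiv version).

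That theorem assumes (1), and that $F$ and $F_1$ are $\mu$-strongly convex and $L$-smooth with $\nu$-Lipschitz Hessians. The line search parameter is $\rho\in(0,1/3)$, and the subproblem tolerance satisfies

$$\varepsilon_t\le\min\left\{(\gamma+\mu)^2,\ \frac{\|\nabla F(w^{(t-1)})\|^2}{L^2},\ \frac{\rho(\mu+\gamma)\|\nabla F(w^{(t-1)})\|}{2(L+\gamma)+\rho(\mu+\gamma)}\right\}. \tag{2}$$

The conclusion is that $\|w^{(t)}-w^*\|\le\epsilon$ after $t_0+\mathcal O\big(\frac\gamma\mu\log\frac1\epsilon\big)$ rounds, for some $t_0$ independent of $\epsilon$. The coefficient of $\log(1/\epsilon)$ in their proof is

$$4\tau=4\left\lceil\frac{\mu+2\gamma}{2\mu}\log(4\kappa)\right\rceil,\qquad \kappa=L/\mu.$$

Thus $\gamma/\mu$ stands for $1+\gamma/\mu$, and the notation hides a factor $\log(4\kappa)$.

**Open issues and motivation.** The original proof rests on six lemmas and the global convergence theorem. It first shows that the iterates approach $w^*$ and eventually take unit steps. It then linearizes the iteration at $w^*$, bounds the powers of a nonsymmetric matrix, and controls the remainder by induction over blocks of $\tau$ rounds. This raises two questions.

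- **Question 1.** *Is any analysis near the minimizer needed?*
- **Question 2.** *Can the line search be handled without a limiting argument, so that $t_0$ is explicit?*

### 1.2 Overview of the contribution

Under (1), the local objective is an upper bound on $F$ that touches it at the current iterate. Write $d$ for the step proposed by the local solver and $\eta$ for the step size. We prove three facts that hold at every iterate.

1. A step $\eta d$ lowers $F$ by at least $\frac{\mu+\gamma}{3}\eta\|d\|^2$, whether or not it passes the line search test.
2. A full step contracts $F-F(w^*)$ by a fixed factor.
3. Every trial step shorter than a fixed length passes the test.

By the first and third facts, each damped round uses up a fixed part of the initial gap. This bounds the number of damped rounds, in whatever order they occur, and answers Question 2. The second fact handles all remaining rounds, so the answer to Question 1 is no. The complete argument is in Appendix B.2.

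**Highlight of results.** Table 1 compares this proof with the original one and with the standard analysis of the idealized method.

| Analysis | Inexact solves and line search | Ingredients | Initial delay $t_0$ |
|---|---|---|---|
| Yuan and Li (2019) | Yes | Global convergence, linearization, matrix powers, block induction | Unspecified |
| Lu et al. (2018); Hendrikx et al. (2020) | No | Bregman divergences, relative strong convexity | None |
| Theorem 2 below | Yes | Three inequalities and a count | Explicit |

*Table 1: Proofs of the $(1+\gamma/\mu)\log(1/\epsilon)$ rate for strongly convex objectives.*

For exact solves and unit steps, the rate follows from the single display (A.4). Its contraction factor is sharp, and is the square of the factor in the Bregman bound.

### 1.3 Other related work

With exact solves and unit steps, a global linear rate is known. It follows from relative smoothness (Lu et al., 2018), as explained by Sun et al. (2019) and Hendrikx et al. (2020). It also follows from the theory of first-order surrogates of Mairal (2013). Fan et al. (2019) analyze DANE-type steps as approximate proximal steps. Jiang et al. (2024a) treat averaged DANE with increasingly accurate local solves, and Jiang et al. (2024b) allow a constant relative error by changing the algorithm. These results do not cover the line search of DANE-LS. We know of no proof of the full theorem other than that of Yuan and Li.

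The ingredients of our proof are classical. Its closest antecedent is Mairal (2013), whose non-convex analysis contains the exact-solve versions of our descent and gradient bounds. Combining such bounds with gradient domination goes back to Polyak (1963); see also Attouch et al. (2013). Counting damped steps is the textbook treatment of Newton's method (Boyd and Vandenberghe, 2004, §9.5.3). The sharp factor in (A.4) is the boundary case of a bound of Barré et al. (2020, §5) for proximal steps with relative error.

Two short calculations come from Yuan and Li and are derived again here: the tolerance bound (A.5) and the Taylor estimate (A.8). In the latter we keep a factor $\eta$ that their unit-step lemma discards, which makes the count possible. Our contribution is to show that these elementary estimates suffice for the whole theorem.

### 1.4 Organization and notation

Section 2 states the algorithm and the results, and Section 3 concludes. The proofs are in the appendices.

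Throughout, $F$ and $F_1$ are twice continuously differentiable. Such a function is $\mu$-strongly convex if its Hessian is everywhere $\succeq\mu I$, and $L$-smooth if its Hessian is everywhere $\preceq LI$. Norms are Euclidean or spectral, and $w^*$ is the minimizer of $F$. We write

$$\Delta(u)=F(u)-F(w^*),\qquad \Delta_t=\Delta(w^{(t)}),\qquad \sigma=\mu+\gamma,\qquad q=\frac{\mu}{\mu+2\gamma}.$$

## 2. Convergence of DANE-LS without Local Analysis

### 2.1 The algorithm and its line search

The parameters are $\gamma,\nu>0$, $\rho\in(0,1/3)$, and a backtracking ratio $\theta\in(0,1)$. The starting point is arbitrary.

**Algorithm 1 (DANE-LS).** In round $t$, put $w=w^{(t-1)}$ and do the following.

1. Collect $\nabla F(w)$ and form the local objective
$$P(u)=F_1(u)+\langle\nabla F(w)-\nabla F_1(w),u\rangle+\frac\gamma2\|u-w\|^2+\text{const}.$$
We choose the constant so that $P(w)=F(w)$.

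2. Find $\tilde w=\tilde w^{(t)}$ with $\|\nabla P(\tilde w)\|\le\varepsilon_t$. Put
$$d=\tilde w-w,\qquad S=\langle\nabla P(\tilde w)-\nabla P(w),d\rangle.$$

3. Set $w^{(t)}=w+\eta_td$. If $F$ is quadratic, take $\eta_t=1$. Otherwise take the first $\eta\in\{1,\theta,\theta^2,\dots\}$ that passes the chosen test:
$$\begin{aligned}
&\text{Option-I:}& F(w+\eta d)-F(w)&\le\eta\,(\varepsilon_t\|d\|-\rho S),\\
&\text{Option-II:}& T(\eta d)&\le\eta\,(\varepsilon_t\|d\|-\rho S),
\end{aligned}$$
where $T(v)=\langle\nabla F(w),v\rangle+\frac12v^\top(\nabla^2F_1(w)+\gamma I)v+\frac\nu6\|v\|^3$.

We call a round *damped* if $\eta_t<1$.

**Remark 1.** Yuan and Li leave the backtracking schedule implicit, and we use the standard one. Their algorithm box omits the factor $\frac12$ in $T$, while their lemmas and proofs include it. We follow the proofs. Appendix B.4 treats the other version.

### 2.2 Sharp bounds for unit steps

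For quadratic objectives, the following is the first theorem of Yuan and Li, with the same tolerance and constants. The proof does not need $F$ to be quadratic.

**Theorem 1 (Convergence rate with unit steps).** *Assume (1), and let $F$ be $\mu$-strongly convex and $L$-smooth. Suppose that $\eta_t=1$ and $\varepsilon_t\le\frac{\mu^2\|\nabla F(w^{(t-1)})\|}{2(\mu+2\gamma)L}$ in every round. Then $\|w^{(t)}-w^*\|\le\epsilon$ whenever*

$$t\ge\frac{2(\mu+2\gamma)}{\mu}\log\frac{\sqrt\kappa\,\|w^{(0)}-w^*\|}{\epsilon}.$$

**Remark 2.** For exact solves, the proof gives $\Delta_t\le(1-q)^2\Delta_{t-1}$. Equality holds for $F(w)=\frac\mu2w^2$ and $F_1(w)=\frac{\mu+\gamma}2w^2$.

### 2.3 Global analysis with line search

Of the three conditions in (2), we need only the last:

$$\varepsilon_t\le\frac{\rho\sigma}{2(L+\gamma)+\rho\sigma}\|\nabla F(w^{(t-1)})\|. \tag{3}$$

The next result is the main theorem. Its proof does not use Theorem 1.

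**Theorem 2 (Non-asymptotic convergence).** *Assume (1) and (3). Let $F$ and $F_1$ be $\mu$-strongly convex, and let $F_1$ be $L$-smooth with $\nu$-Lipschitz Hessian. With either option, Algorithm 1 has at most*

$$t_0=\frac{27\,\nu^2\Delta_0}{\theta(\mu+\gamma)^3}$$

*damped rounds, and for all $t\ge0$,*

$$\Delta_t\le\Big(1-\frac{\mu}{9(\mu+\gamma)}\Big)^{t-t_0}\Delta_0.$$

*In particular, $\|w^{(t)}-w^*\|\le\epsilon$ whenever*

$$t\ge t_0+9\Big(1+\frac\gamma\mu\Big)\log\frac{2\Delta_0}{\mu\epsilon^2}.$$

**Remark 3.** Theorem 2 implies the statement in §1.1 and removes the hidden factor $\log(4\kappa)$. The original coefficient $4\tau$ can be recovered as well. By Theorem 2, the steps are eventually all full and $\nabla F(w^{(t)})\to0$. The middle condition in (2) therefore eventually implies the tolerance of Theorem 1. From that round on, the coefficient of $\log(1/\epsilon)$ is $2/q<4\tau$.

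The remaining theorem of Yuan and Li is now a by-product. In part (b), their assumption that the steps are bounded is not needed.

**Theorem 3 (Global convergence).** *Assume (3), and let $F$ and $F_1$ be $\mu$-strongly convex and $L$-smooth with $\nu$-Lipschitz Hessians. Suppose that either*

*(a) Option-I is used, with any $\gamma>0$; or*

*(b) Option-II is used and (1) holds.*

*Then $F(w^{(t)})$ converges and $\|\tilde w^{(t)}-w^{(t-1)}\|\to0$.*

## 3. Conclusions

The rate of DANE-LS follows from two observations.

1. **Full steps contract everywhere.** No neighborhood of the minimizer is needed.
2. **Damped steps can be counted.** The Lipschitz Hessian is used only to show that short trial steps are accepted.

The heavy-ball results of Yuan and Li concern different algorithms and are not treated here.

## Appendix A. Auxiliary Facts

If $F$ is $\mu$-strongly convex and $L$-smooth, then

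$$\frac\mu2\|u-w^*\|^2\le\Delta(u)\le\frac L2\|u-w^*\|^2,\qquad 2\mu\Delta(u)\le\|\nabla F(u)\|^2\le2L\Delta(u). \tag{A.1}$$

The first pair consists of the quadratic Taylor bounds at $w^*$. The second follows by minimizing the quadratic Taylor bounds at $u$. The inequalities with $\mu$ need only strong convexity.

By definition, $\nabla P(w)=\nabla F(w)$ and $\nabla^2P=\nabla^2F_1+\gamma I$. Under (1), we have $0\preceq\nabla^2(P-F)\preceq2\gamma I$. So $P-F$ is convex and vanishes at $w$ together with its gradient, which gives

$$F\le P. \tag{A.2}$$

Averaging its Hessian over the segment from $w$ to $u$ gives

$$\nabla P(u)-\nabla F(u)=B(u-w)\quad\text{for some symmetric }B\text{ with }0\preceq B\preceq2\gamma I. \tag{A.3}$$

## Appendix B. Proofs for Section 2

### B.1 Proof of Theorem 1

Since $\nabla^2P\succeq\nabla^2F\succeq\mu I$, the function $P$ has a minimizer $\hat w$, and $\|\tilde w-\hat w\|\le\varepsilon_t/\mu$.

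Put $g=\nabla F(\hat w)$. By (A.3), $g=B(w-\hat w)$. Hence $\|g\|^2\le2\gamma\langle g,w-\hat w\rangle$ and $\|g\|\le2\gamma\|w-\hat w\|$. Strong convexity and (A.1) give

$$\begin{aligned}
\Delta(w)&\ge\Delta(\hat w)+\langle g,w-\hat w\rangle+\frac\mu2\|w-\hat w\|^2\\
&\ge\Delta(\hat w)+\Big(\frac1{2\gamma}+\frac\mu{8\gamma^2}\Big)\|g\|^2
\ \ge\ \Big(1+\frac\mu{2\gamma}\Big)^2\Delta(\hat w).
\end{aligned}\tag{A.4}$$

That is, $\Delta(\hat w)\le(1-q)^2\Delta(w)$.

For the inexact point, smoothness and $\|g\|^2\le2L\Delta(\hat w)$ give

$$\Delta(\tilde w)\le\Delta(\hat w)+\|g\|\frac{\varepsilon_t}{\mu}+\frac{L\varepsilon_t^2}{2\mu^2}\le\Big(\sqrt{\Delta(\hat w)}+\sqrt{\frac L2}\,\frac{\varepsilon_t}\mu\Big)^2.$$

The tolerance and (A.1) imply $\varepsilon_t/\mu\le\frac q{2L}\sqrt{2L\Delta(w)}$. Therefore $\Delta_t\le(1-q/2)^2\Delta_{t-1}$. By (A.1) again,

$$\|w^{(t)}-w^*\|\le\sqrt\kappa\,e^{-qt/2}\|w^{(0)}-w^*\|.\qquad\blacksquare$$

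### B.2 Proof of Theorem 2

Fix a round. We have $\sigma I\preceq\nabla^2P\preceq(L+\gamma)I$, so $S\ge\sigma\|d\|^2$ and

$$\|\nabla F(w)\|=\|\nabla P(w)\|\le\varepsilon_t+(L+\gamma)\|d\|.$$

Substituting this into (3) gives

$$\varepsilon_t\le\frac{\rho\sigma}2\|d\|\le\frac\sigma6\|d\|. \tag{A.5}$$

**Step 1: Every step descends.** For $\eta\in[0,1]$, use in turn (A.2), convexity of $P$, strong convexity of $P$ at $\tilde w$, and (A.5):

$$\begin{aligned}
F(w)-F(w+\eta d)&\ge P(w)-P(w+\eta d)\ge\eta\big(P(w)-P(\tilde w)\big)\\
&\ge\eta\Big(\frac\sigma2\|d\|^2-\varepsilon_t\|d\|\Big)\ge\frac{\eta\sigma}3\|d\|^2.
\end{aligned}\tag{A.6}$$

**Step 2: A full step contracts.** By (A.3) and (A.5), $\|\nabla F(\tilde w)\|\le\varepsilon_t+2\gamma\|d\|\le\frac{13}6\sigma\|d\|$. Then (A.1) and (A.6) with $\eta=1$ give

$$2\mu\Delta(\tilde w)\le\|\nabla F(\tilde w)\|^2\le5\sigma^2\|d\|^2\le15\sigma\big(\Delta(w)-\Delta(\tilde w)\big).$$

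Since $\mu\le\sigma$, it follows that

$$\Delta(\tilde w)\le\frac{15\sigma}{15\sigma+2\mu}\Delta(w)\le\Big(1-\frac\mu{9\sigma}\Big)\Delta(w). \tag{A.7}$$

**Step 3: A short trial step is accepted.** Suppose that $\eta\in(0,1]$ and $\eta\|d\|\le\ell:=\sigma/(3\nu)$. The Hessian of $P$ is $\nu$-Lipschitz, so (A.2) and Taylor's formula give

$$F(w+\eta d)-F(w)\le P(w+\eta d)-P(w)\le T(\eta d).$$

It therefore suffices to check Option-II. The definition of $S$ gives $\langle\nabla F(w),d\rangle\le\varepsilon_t\|d\|-S$. Writing $S=\int_0^1d^\top\nabla^2P(w+sd)\,d\;\mathrm ds$ gives $d^\top\nabla^2P(w)d\le S+\frac\nu2\|d\|^3$. Hence

$$\begin{aligned}
\frac{T(\eta d)}\eta&\le\varepsilon_t\|d\|-S+\frac\eta2\Big(S+\frac\nu2\|d\|^3\Big)+\frac{\nu\eta^2}6\|d\|^3\\
&\le\varepsilon_t\|d\|-\frac S2+\frac{\nu\eta}2\|d\|^3\ \le\ \varepsilon_t\|d\|-\frac S3.
\end{aligned}\tag{A.8}$$

The last inequality uses $\nu\eta\|d\|^3\le\frac\sigma3\|d\|^2\le\frac S3$. As $\rho<1/3$, both tests pass. In particular, backtracking terminates.

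**The count.** In a damped round, the previous trial $\eta_t/\theta\le1$ was rejected. By Step 3, $\eta_t\|d\|>\theta\ell$ and $\|d\|>\ell$. By Step 1, this round lowers $F$ by at least

$$\frac{\theta\sigma\ell^2}3=\frac{\theta\sigma^3}{27\nu^2}.$$

No round increases $F$, and the total decrease is at most $\Delta_0$. So at most $t_0$ rounds are damped. Every other round satisfies (A.7), which proves the bound on $\Delta_t$. The last claim follows from $\|w^{(t)}-w^*\|^2\le2\Delta_t/\mu$. $\blacksquare$

### B.3 Proof of Theorem 3

(a) The bounds $S\ge\sigma\|d\|^2$ and (A.5) do not use (1). For $0<\eta\le\sigma/L$, smoothness of $F$ gives

$$\frac{F(w+\eta d)-F(w)}\eta\le\varepsilon_t\|d\|-S+\frac{L\eta}2\|d\|^2\le\varepsilon_t\|d\|-\frac S2.$$

Such a step passes Option-I, so $\eta_t\ge\eta_{\min}:=\min\{1,\theta\sigma/L\}$. The test and (A.5) show that each round lowers $F$ by at least $\frac12\eta_{\min}\rho\sigma\|d\|^2$. Since $F$ is bounded below, both claims follow.

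(b) Theorem 2 gives $\Delta_t\to0$, and (A.6) with $\eta=1$ gives $\frac\sigma3\|d\|^2\le\Delta_{t-1}$. $\blacksquare$

### B.4 Option-II without the factor one half

If the quadratic term of $T$ is doubled, the calculation in (A.8) gives

$$T(\eta d)/\eta\le\varepsilon_t\|d\|-(1-\eta)S+\nu\eta\|d\|^3.$$

The test then passes whenever $\eta\le1/3$ and $\eta\|d\|\le\ell$. The same count shows that at most $t_0$ rounds have $\eta_t\le\theta/3$. In every other round, convexity of $F$ and (A.7) give

$$\Delta_t\le(1-\eta_t)\Delta(w)+\eta_t\Delta(\tilde w)\le\Big(1-\frac{\theta\mu}{27\sigma}\Big)\Delta_{t-1}.$$

Thus the two convergence bounds of Theorem 2 hold with $9$ replaced by $27/\theta$, and Theorem 3(b) follows as before.
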